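# The Price of Decoupling: Sharp Tradeoffs Between Frequency Variance and Dispatch Regret Under Linear Inverter Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic droop (iDroop) reduces the frequency variance of a power grid without changing its economically optimal steady state. Its best noise tuning, however, takes infinitely long to reach that state. This paper asks how much of this delay is unavoidable. We consider linearized lossless swing networks with white load and measurement noise, and all linear time-invariant controllers that have the steady state of droop control. For each network we determine the least variance compatible with an accumulated dispatch regret $\tau$, asymptotically as $\tau\to\infty$ and with the exact constant. Unless droop already attains the minimum variance, the excess over that minimum decays as $\tau^{-1/3}$, $\tau^{-1}$ or $\tau^{-3}$, and the slowest law is generic.

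Decentralized controllers can approach the minimum only when the noise levels satisfy a matching condition. In that case we construct an asymptotically optimal one and show that symmetric communication cannot improve its leading constant. We also characterize the networks on which iDroop is asymptotically optimal. On a single bus, we show that iDroop is exactly optimal for every positive weighting of variance and regret.

## I. Introduction

A droop coefficient has two jobs. It fixes the share of an imbalance that a resource takes, and so should reflect generation cost [1]. It is also a feedback gain, and so should reflect the noise in the grid. Mallada [2] proposed iDroop to separate these jobs, using a first order filter whose low and high frequency gains can be chosen independently.

Jiang, Pates and Mallada computed the frequency variance under iDroop for homogeneous [3] and proportional [4] networks. Within the iDroop family, the best variance is approached as the corner frequency of the filter tends to zero. Every positive corner frequency gives the right steady state, but the time spent at the wrong allocation grows without bound. This raises a question. *How much dispatch efficiency must any controller give up to come within a given distance of the minimum variance, and does iDroop give up more than necessary?*

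Tradeoffs between noise rejection and other objectives are known for particular frequency controllers, such as leaky integrators [5] and distributed integral control [6]. It is also known that asymptotic regulation constraints need not change the infimum of an $\mathcal H_2$ problem [7], [8]. To our knowledge, the rate at which the infimum can be approached in the present problem has not been determined, even for homogeneous networks.

This paper answers the question for linear time-invariant controllers, with no homogeneity or proportionality assumption. The answer is exact for one bus. For each fixed network, it is asymptotically sharp as the allowed regret grows. The Youla parametrization [9] and the Kalman filter bound [10] that we use are classical, and our time rescaling follows the spirit of cheap control asymptotics [11], [12]. The contributions are the tradeoff laws, their constants, and the controllers that attain them.

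*Paper Organization:* Section II sets up the model. Section III defines the two metrics and solves the single bus problem. Section IV treats unrestricted controllers, and Section V treats decentralized ones, including iDroop. Section VI evaluates the formulas on examples, and Section VII concludes.

## II. Network Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $\mathcal H_2$ norm, and $X^+$ for the pseudoinverse. The set of stable, strictly proper, real rational matrices is $\mathcal{RH}_2$. We also write $X^\sim(s)=X(-s)^T$, and $\bar x=\mathbf 1^Tx$ for a vector $x$.

### A. Network Dynamics

We use the swing model of [2] on $n$ buses:

$$\dot\theta=\omega,\qquad M\dot\omega=p+u-D\omega-L\theta+\Sigma\zeta_1. \tag{1}$$

Here $L$ is the Laplacian of a connected graph with positive weights, $p$ is the change in power injection, and $u$ is the inverter power. The inverters measure $\omega+K\zeta_2$. The processes $\zeta_1,\zeta_2$ are independent unit white noises. The matrices $M,D,\Sigma,K$ are diagonal with arbitrary positive entries $m_i,d_i,\sigma_i,\kappa_i$, where $d_i$ includes generator droop.

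In the coordinates $(L\theta,\omega)$ the system is asymptotically stable. Its transfer matrix is

$$P=Z^{-1},\qquad Z(s)=Ms+D+L/s,\qquad P(0)=\mathbf 1\mathbf 1^T/\bar d.$$

### B. Inverters

A controller is a law $u=-C(s)(\omega+K\zeta_2)$ with $C$ real, rational and proper. Let $R=\operatorname{diag}(R_i)\succ0$ contain the economically optimal droop coefficients. Put $\rho_i=1/R_i$ and $\beta=\bar d+\bar\rho$.

*Droop Control:* $C=R^{-1}$. After a unit step in $p$ at any bus, it reaches $\omega^*=\mathbf 1/\beta$ and $u^*=-\rho/\beta$.

*iDroop:* $C$ is diagonal with entries $(\nu_i's+\delta_i\rho_i)/(s+\delta_i)$, where $\nu_i'$ and $\delta_i$ are tunable.

*Decentralized Control:* $C$ is diagonal.

*Symmetric Control:* $C=C^T$. This allows communication between all pairs of buses.

A controller is **admissible** if it internally stabilizes (1) in the coordinates $(L\theta,\omega)$ and has the steady state of droop control for every constant $p$. Define

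$$G=(Z+C)^{-1},\qquad Q=CG=I-ZG.$$

These are the maps from $p$ to $\omega$ and to $-u$.

**Lemma 1 (Parametrization).** *The matrices $Q$ of admissible controllers are exactly the $Q\in\mathcal{RH}_2$ with $Q(0)=\rho\mathbf 1^T/\beta$.*

*Proof.* Since $P$ is stable, the stabilizing controllers correspond bijectively to the proper stable matrices $C(I+PC)^{-1}=QZ$ [9]. This gives necessity. Conversely, $Q(0)L=0$ makes $QZ$ proper and stable, and $G(0)=P(0)(I-Q(0))=\mathbf 1\mathbf 1^T/\beta$. ∎

## III. Steady State and Dynamic Performance

### A. Steady State Performance

All admissible controllers end at the same allocation, so we measure the cost of getting there. Let $(\omega^i,u^i)$ be the noise-free response, from rest, to a unit step at bus $i$.

$$\textbf{Regret:}\quad J(C)=\sum_{i=1}^n\int_0^\infty |D^{1/2}(\omega^i-\omega^*)|^2+|R^{1/2}(u^i-u^*)|^2\,dt.$$

By Parseval's identity,

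$$J=\|D^{1/2}(G-G(0))/s\|^2+\|R^{1/2}(Q-Q(0))/s\|^2. \tag{2}$$

*Remark 1.* The function $f=\omega^TD\omega+u^TRu$ is twice the cost that droop control minimizes in steady state [2]. Summing (1) over the buses shows that the integrand of $J$ equals $f-f^*+\frac2\beta\frac{d}{dt}\mathbf 1^TM\omega$. Thus $J$ is the accumulated excess of $f$ over its steady state value, plus the controller-independent constant $2n\bar m/\beta^2$.

### B. Dynamic Performance

With $p=0$, the dynamic metric of [2] is

$$\textbf{Variance:}\quad V(C)=\lim_{t\to\infty}\mathbb E|\omega(t)|^2=\|G\Sigma\|^2+\|(I-GZ)K\|^2.$$

Consider the stationary Kalman filter for (1), and let $\Xi$ be its error covariance for $\omega$. The innovation enters the equation for $M\omega$ with gain $N_*=M\Xi K^{-2}$. It enters the equation for $L\theta$ with a gain that we call $-F$, so $\mathbf 1^TF=0$. Put

$$C_*=N_*+F/s,\qquad Z_*=Z+C_*=Ms+D_*+L_*/s,\qquad \Phi=PZ_*.$$

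By the innovations factorization [10], $\Phi$ is the unique stable rational matrix with stable inverse such that $\Phi(\infty)=I$ and $\Phi K^2\Phi^\sim=K^2+P\Sigma^2P^\sim$. The last identity is equivalent to

$$Z_*K^2Z_*^\sim=ZK^2Z^\sim+\Sigma^2. \tag{3}$$

Its coefficients of $s^0$ and $s^{-1}$ read

$$D_*K^2D_*^T-MK^2L_*^T-L_*K^2M=DK^2D-MK^2L-LK^2M+\Sigma^2, \tag{4}$$

$$L_*K^2D_*^T-D_*K^2L_*^T=LK^2D-DK^2L. \tag{5}$$

The matrix $G_*=Z_*^{-1}=\Phi^{-1}P$ is stable, and

$$G_*(0)=v\mathbf 1^T,\qquad v:=\Phi(0)^{-1}\mathbf 1/\bar d.$$

Since $L_*=L\Phi(0)$, its range is $\mathbf 1^\perp$ and its kernel is spanned by $v$. The next lemma is the usual completion of squares.

**Lemma 2 (Variance Floor).** *Let $V_*=\operatorname{tr}\Xi$. Every admissible controller satisfies*

$$V(C)=V_*+\|E\|^2,\qquad E:=G(C-C_*)K=(I-GZ_*)K\in\mathcal{RH}_2.$$

*Proof.* Since $G(0)F=0$, we have $GC_*\in\mathcal{RH}_2$. On the imaginary axis, (3) gives

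$$|G\Sigma|^2+|(I-GZ)K|^2-|E|^2=2\operatorname{Re}\operatorname{tr}(GC_*K^2).$$

For scalar $g\in\mathcal{RH}_2$, we have $\frac1{2\pi}\int2\operatorname{Re}g(\mathbf i\xi)\,d\xi=\lim_{s\to\infty}sg(s)$. Here the limit is $\operatorname{tr}(M^{-1}N_*K^2)=V_*$. ∎

The best static gain for an isolated bus is [3]

$$\nu_i=-d_i+\sqrt{d_i^2+\sigma_i^2/\kappa_i^2}.$$

Put $N=\operatorname{diag}(\nu_i)$, $\beta_*=\bar d+\bar\nu$ and $a=(\rho-\nu)/\beta$. We call the network **matched** if $\kappa_i^2\nu_i$ has the same value $\vartheta$ at all buses. This is the equal temperature condition of statistical mechanics. It holds in the settings of [3], [4], and it places no restriction on $M$, $R$ or $L$.

**Lemma 3 (Matched Networks).** *The network is matched if and only if $F=0$. In that case $C_*=N$ and $v=\mathbf 1/\beta_*$.*

*Proof.* If $NK^2=\vartheta I$, then $Z+Z^\sim=2D$ shows that $Z+N$ satisfies (3). Both $I+PN$ and its inverse $I-(Z+N)^{-1}N$ are stable. Uniqueness gives $C_*=N$, and hence $v=\mathbf 1/\beta_*$.

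If $F=0$, then (4) becomes

$$M^{-1}D\Xi+\Xi DM^{-1}+\Xi K^{-2}\Xi=M^{-2}\Sigma^2.$$

Since $-M^{-1}D$ is Hurwitz, this Riccati equation has only one positive semidefinite solution, namely $M^{-1}K^2N$. Hence $N_*=N$, and (5) says that $L$ commutes with $K^2N$. Connectedness makes $\kappa_i^2\nu_i$ constant. ∎

### C. The Price of Decoupling

We study the function

$$\Delta(\tau)=\inf\{V(C)-V_*:\ C\text{ admissible},\ J(C)\le\tau\}.$$

Restricting $C$ to be symmetric, decentralized or iDroop defines $\Delta_{\rm sym}\le\Delta_{\rm dec}\le\Delta_{\rm iD}$. On one bus, optimizing the tradeoff produces iDroop exactly.

**Theorem 1 (Single Bus Optimality).** *Let $n=1$ and $\mu>0$. The unique admissible minimizer of $V+\mu J$ is iDroop with*

$$\delta=\sqrt{\frac{\mu d}{\kappa^2\beta\rho}},\qquad \nu'=\sqrt{\frac{\sigma^2}{\kappa^2}+d^2+2m\delta\beta+\frac{m^2\delta^2\beta}{d}}-d-m\delta.$$

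*Proof.* This controller gives $G=(s+\delta)/\chi$, where $\chi=ms^2+(d+\nu'+m\delta)s+\delta\beta$ is Hurwitz. Comparing coefficients shows that

$$\sigma^2+\kappa^2ZZ^\sim-\mu s^{-2}(d+ZZ^\sim/\rho)=-\kappa^2\chi\chi^\sim/s^2. \tag{6}$$

By Lemma 1, any other admissible controller gives $G+\eta$, where $\eta$ is stable, $\eta(0)=0$, and $\eta=O(s^{-2})$ at infinity. The part of $V+\mu J$ that is linear in $\eta$ is a multiple of the integral of $\eta^\sim g$ over the imaginary axis, where

$$g=\sigma^2G+\kappa^2Z^\sim(ZG-1)-\frac{\mu}{s^2}\Big[d\big(G-\tfrac1\beta\big)+\frac{Z^\sim}{\rho}\big(ZG-\tfrac d\beta\big)\Big].$$

The function $g$ is bounded at infinity and has at most a simple pole at zero. By (6), it has no other pole. Thus $\eta^\sim g$ is analytic in the closed left half-plane and is $O(s^{-2})$, so its integral vanishes. The quadratic part is positive unless $\eta=0$. ∎

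## IV. The Tradeoff for Unrestricted Controllers

On a network, admissibility constrains $E$ at $s=0$, to different orders in different directions. We first solve this interpolation problem abstractly.

### A. A Scaling Lemma

Let $\mathcal V=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2$ be an orthogonal decomposition of a Euclidean space. Write $y^{(l)}$ for the components of $y$, and set $S(s)y=\sum_ls^ly^{(l)}$.

Let $\Omega(s)$ be a real rational family of linear maps on $\mathcal V$ such that $\Omega(0)$ is injective and

$$|\Omega(s)y|\lesssim(1+|s|)^l|y|\qquad(y\in\mathcal V_l,\ \operatorname{Re}s\ge0).$$

Here and below, $\lesssim$ hides constants independent of $s$ and of the small parameter $\varepsilon$. Define positive definite operators $B_k$ on $\mathcal V_k$ by

$$\langle y,B_2y\rangle=|\Omega(0)y|^2,\qquad \langle y,B_1y\rangle=\min_{z\in\mathcal V_2}|\Omega(0)(y+z)|^2. \tag{7}$$

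Fix a $\mathcal V$-valued $e\in\mathcal{RH}_2$. Call $E\in\mathcal{RH}_2$ *feasible* if $Y=S^{-1}(e-E)$ has no pole at zero.

**Lemma 4 (Scaling).** *Suppose one of the following holds, and define $(k,j)$ accordingly:*

- *(a) $e^{(2)}(0)\ne0$, with $(k,j)=(2,0)$;*
- *(b) $e^{(2)}(0)=0$ and $e^{(1)}(0)\ne0$, with $(k,j)=(1,0)$;*
- *(c) $e^{(2)}(0)=0$, $e^{(1)}(0)=0$ and $\frac{d}{ds}e^{(2)}(0)\neq0$, with $(k,j)=(2,1)$.*

*Let $b$ be the Taylor coefficient of $s^j$ in $e^{(k)}$. Put $r=\frac{2j+1}{2k}$ and $g=\sqrt k\,\langle b,B_k^rb\rangle$. Then, as $\tau\to\infty$,*

$$\inf\{\|E\|^2:E\text{ feasible},\ \|\Omega Y\|^2\le\tau\}\sim(1-r)g\,(rg/\tau)^{r/(1-r)}.$$

*Proof.* **Limit problem.** Consider minimizing

$$\|bs^j-s^ky\|^2+\|B_k^{1/2}y\|^2 \tag{8}$$

over $\mathcal V_k$-valued $y\in\mathcal H_2$. In the time domain, finiteness fixes the initial data. They are $(y,\dot y)(0)=(0,b)$ in (a), $y(0)=b$ in (b), and $(y,\dot y)(0)=(b,0)$ in (c). Diagonalize $\Lambda=B_k^{1/(2k)}$ and use

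$$\int_0^\infty\dot y^2+\lambda^2y^2=\lambda y(0)^2+\int_0^\infty(\dot y+\lambda y)^2, \tag{9}$$

$$\int_0^\infty\ddot y^2+\lambda^4y^2=\big[\sqrt2\lambda\dot y^2+2\lambda^2y\dot y+\sqrt2\lambda^3y^2\big]_{t=0}+\int_0^\infty(\ddot y+\sqrt2\lambda\dot y+\lambda^2y)^2.$$

It follows that the minimum of (8) is $g$, attained at $y_*=h(s)b$. With $\chi=s^2+\sqrt2\Lambda s+\Lambda^2$, the filter $h$ is $\chi^{-1}$ in (a), $(s+\Lambda)^{-1}$ in (b), and $(s+\sqrt2\Lambda)\chi^{-1}$ in (c). Direct integration shows that the two terms of (8) at $y_*$ are $(1-r)g$ and $rg$.

**Lower bound.** For feasible $E$, set $\hat E(s)=\varepsilon^{-j}E(\varepsilon s)$ and $\hat Y(s)=\varepsilon^{k-j}Y(\varepsilon s)$. Then

$$\|E\|^2=\varepsilon^{2kr}\|\hat E\|^2,\qquad \|\Omega Y\|^2=\varepsilon^{-2k(1-r)}\|\Omega(\varepsilon s)\hat Y\|^2, \tag{10}$$

$$s^l\hat Y^{(l)}=\varepsilon^{k-l}\big(\varepsilon^{-j}e^{(l)}(\varepsilon s)-\hat E^{(l)}\big). \tag{11}$$

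Take any sequence of feasible $E$, with $\varepsilon\to0$, along which $\|\hat E\|^2+\|\Omega(\varepsilon s)\hat Y\|^2$ has a finite limit. Along a subsequence both functions converge weakly in $\mathcal H_2$, and hence pointwise in $\operatorname{Re}s>0$. Since $\Omega(0)$ is injective, $\hat Y$ converges pointwise to some $y\in\mathcal H_2$, and the second weak limit is $\Omega(0)y$.

By (11), $y^{(l)}=0$ for $l<k$, and $\hat E^{(k)}$ has limit $bs^j-s^ky^{(k)}$. Weak lower semicontinuity and (7)–(8) give

$$\lim\big(\|\hat E\|^2+\|\Omega(\varepsilon s)\hat Y\|^2\big)\ge g.$$

Given $\tau$, choose $\varepsilon$ by $\varepsilon^{2k(1-r)}\tau=rg$. Then $\|\Omega Y\|^2\le\tau$ forces $\|\hat E\|^2\ge(1-r)g-o(1)$. By (10), this is the lower bound.

**Upper bound.** Set

$$Y^{(k)}(s)=\varepsilon^{j-k}h(s/\varepsilon)\,e^{(k)}(s)/s^j,\qquad E^{(k)}=e^{(k)}-s^kY^{(k)}.$$

We have $|h|\lesssim(1+|s|)^{j-k}$, $|s^j-s^kh|\lesssim(1+|s|)^{-1}$ and $|e^{(k)}/s^j|\lesssim(1+|s|)^{-j-1}$. Hence $\hat E^{(k)}$ and $\Omega(\varepsilon s)\hat Y^{(k)}$ are $\lesssim(1+|s|)^{-1}$. By dominated convergence, they tend in $\mathcal H_2$ to $bs^j-s^ky_*$ and $\Omega(0)y_*$.

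It remains to choose the other components. Take $E^{(0)}=0$, which contributes $O(1)$ to $\|\Omega Y\|$. In case (c), take $E^{(1)}=0$, with the same effect.

In case (a), take $E^{(1)}=\eta e^{(1)}/(s+\eta)$ with $\eta=\varepsilon^2$. Then $\|E^{(1)}\|^2=O(\eta)=o(\varepsilon)$ and $\|\Omega Y^{(1)}\|^2=O(1/\eta)=o(\varepsilon^{-3})$.

In case (b), let $z=\Theta y$ be the minimizer in (7), which is linear in $y$. With $\eta=\varepsilon^{2/3}$, put

$$U=e^{(2)}-\frac{s^2\Theta Y^{(1)}}{s+1},\qquad Y^{(2)}=\frac{\Theta Y^{(1)}}{s+1}+\frac{U}{(s+\eta)^2}.$$

Since $e^{(2)}(0)=0$ and $|sY^{(1)}|\lesssim|e|$, we have $|U|\lesssim|s|/(1+|s|)^2$. Therefore $E^{(2)}=\eta(2s+\eta)U/(s+\eta)^2$ has squared norm $O(\eta^2)=o(\varepsilon)$. Also $\|\Omega U/(s+\eta)^2\|^2=O(1/\eta)=o(1/\varepsilon)$. Dominated convergence now gives $\Omega(\varepsilon s)\hat Y\to\Omega(0)(y_*+\Theta y_*)$ in $\mathcal H_2$.

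In all cases $\|\hat E\|^2\to(1-r)g$ and $\|\Omega(\varepsilon s)\hat Y\|^2\to rg$. Eliminating $\varepsilon$ in (10) completes the proof. ∎

### B. The Three Laws

Put $w=K^{-1}v$ and $A=n|w|^2LRL$.

**Theorem 2 (Price of Decoupling).** *Fix a network with $n\ge2$. Exactly one of the following cases holds. In the first three, $\gamma>0$ and the asymptotics are as $\tau\to\infty$.*

*(a) If $Lv\ne0$, then*

$$\Delta(\tau)\sim\tfrac34\gamma^{4/3}\tau^{-1/3},\qquad\gamma=v^TA^{1/4}v/|w|^2.$$

*(b) If $v=v_0\mathbf 1$, and the network is unmatched or $\bar\nu\ne\bar\rho$, then $\Delta(\tau)\sim\frac14\gamma^2\tau^{-1}$, where*

$$\gamma=\frac n{|w|}\Big(v_0-\frac1\beta\Big)^2\sqrt{\frac{\bar d\beta}{\bar\rho}}+\Big|(LRL)^{1/4}L^+FK\big((KL_*^TL_*K)^+\big)^{1/4}\Big|^2.$$

*(c) If the network is matched, $\bar\nu=\bar\rho$ and $\nu\ne\rho$, then*

$$\Delta(\tau)\sim\tfrac{27}{64}\gamma^4\tau^{-3},\qquad\gamma=a^TL^+A^{3/4}L^+a/|w|^2.$$

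*(d) If the network is matched and $\nu=\rho$, then droop control attains $V_*$.*

*Proof.* **Reduction to Lemma 4.** Let $G_0,Q_0,E_0$ belong to droop control. Since $G=G_*-EK^{-1}G_*$,

$$X:=(Q_0-Q)/s=Z(E_0-E)K^{-1}G_*/s.$$

By Lemma 1, a given $E\in\mathcal{RH}_2$ comes from an admissible controller if and only if $X$ has no pole at zero. Let $W$ be $D^{1/2}P$ stacked on $R^{1/2}$. Since $G-G_0=sPX$, (2) gives

$$\big|\sqrt{J(C)}-\|WX\|\big|\le\sqrt{J(R^{-1})}. \tag{12}$$

Also $W(0)^TW(0)=R+\mathbf 1\mathbf 1^T/\bar d$.

Let $\Pi$ and $\Pi_w$ be the orthogonal projections onto $\mathbf 1$ and $w$. Decompose $n\times n$ matrices by

$$Y^{(0)}=\Pi Y\Pi_w^\perp,\qquad Y^{(1)}=\Pi Y\Pi_w+\Pi^\perp Y\Pi_w^\perp,\qquad Y^{(2)}=\Pi^\perp Y\Pi_w.$$

Then $S(s)Y=s(\Pi+s\Pi^\perp)Y(\Pi_w+s\Pi_w^\perp)^{-1}$. With $Y=S^{-1}(E_0-E)$, we obtain $X=Z_1Y\Psi$, where

$$Z_1=Z(\Pi+s\Pi^\perp),\qquad\Psi=(\Pi_w+s\Pi_w^\perp)^{-1}K^{-1}G_*.$$

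The matrix $Z_1$ is polynomial, and $Z_1(0)=D\Pi+L$ is invertible. The matrix $\Psi$ is stable because $K^{-1}G_*(0)=w\mathbf 1^T$. Its inverse is polynomial because $L_*v=0$, and

$$\Psi(0)^{-1}=D_*K\Pi_w+L_*K. \tag{13}$$

Thus admissibility is the same as feasibility with $e=E_0$. Define $\Omega(s)Y=WZ_1Y\Psi$. It is injective at zero, has no pole in the closed right half-plane, and is $O(|s|^{l-1})$ on $\mathcal V_l$ at infinity. By (12), replacing $J$ by $\|\Omega Y\|^2$ changes $\tau$ only by a factor $1+o(1)$.

**Computing $b$.** We have

$$E_0K^{-1}G_*=G_*-G_0,\qquad ZE_0=(I-Q_0)(R^{-1}-N_*-F/s)K.$$

Letting $s\to0$, after multiplying the second identity by $s$, gives

$$E_0(0)w=v-\mathbf 1/\beta,\qquad LE_0(0)=-FK.$$

Hence $E_0^{(2)}(0)=\Pi^\perp vw^T/|w|^2$, which is nonzero exactly in case (a). If $v=v_0\mathbf 1$, then $Fv=0$ and

$$E_0^{(1)}(0)=(v_0-1/\beta)\mathbf 1w^T/|w|^2-L^+FK.$$

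By Lemma 3, this vanishes exactly when the network is matched and $\bar\nu=\bar\rho$. In that situation $ZE_0w=(I-Q_0)a$, with $Q_0(0)a=0$ and $E_0(0)w=0$. Therefore $LE_0'(0)w=a$, and $b=L^+aw^T/|w|^2$. If also $a=0$, then $C_*=R^{-1}$, which proves (d).

**Computing $B_2$.** Since $w^T\Psi(0)=|w|^2\mathbf 1^T$, a matrix $Y=xw^T/|w|$ with $x\perp\mathbf 1$ satisfies $Z_1(0)Y\Psi(0)=|w|Lx\mathbf 1^T$. Thus $B_2$ acts on $x$ as $A$. Lemma 4 with $r=1/4$ and $r=3/4$ gives (a) and (c).

**Computing $B_1$.** Take

$$Y=\alpha\frac{\mathbf 1w^T}{\sqrt n|w|}+Y_\perp+\frac{xw^T}{|w|},\qquad Y_\perp=\Pi^\perp Y_\perp\Pi_w^\perp,\quad x\perp\mathbf 1,$$

and put $X_0=Z_1(0)Y\Psi(0)$. The parts $X_0\Pi$ and $X_0\Pi^\perp$ contribute separately to $|W(0)X_0|^2$.

The first part is $z\mathbf 1^T$. As $x$ varies, $z$ ranges over all vectors with $\bar z=\alpha|w|\bar d/\sqrt n$. Its least contribution is

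$$n\bar z^2(1/\bar\rho+1/\bar d)=\alpha^2|w|^2\bar d\beta/\bar\rho.$$

For the second part, (13) gives $\Psi(0)L_*K=\Pi_w^\perp$, so $\Psi(0)\Pi^\perp=(L_*K)^+$. Hence $X_0\Pi^\perp=LY_\perp(L_*K)^+$. Thus $B_1$ multiplies $\alpha$ by $|w|^2\bar d\beta/\bar\rho$ and sends $Y_\perp$ to $LRL\,Y_\perp(KL_*^TL_*K)^+$. Lemma 4 with $r=1/2$ gives (b). ∎

*Remark 2.* Case (a) has a physical reading. Under $C_*$, a unit step drives the bus frequencies to $v$. If $Lv\neq0$, the buses fail to synchronize and the inverter powers ramp. Imitating $C_*$ for a time $t$ then costs regret of order $t^3$, while the excess variance is of order $1/t$.

**Theorem 3 (Genericity).** *Fix $L$ and $n\ge2$. Case (a) holds for every $R$ whenever $(m,d,\sigma,\kappa)$ lies outside a closed null subset of $(0,\infty)^{4n}$. If $m_i\kappa_i^2$ and $d_i\kappa_i^2$ are independent of $i$, it holds unless $\sigma_i\kappa_i$ is also independent of $i$.*

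*Proof.* Suppose $MK^2=m_0I$, $DK^2=d_0I$ and $Lv=0$. Then $L_*\mathbf 1=L_*^T\mathbf 1=0$, and $D_*=D+M\Xi M/m_0$ is symmetric. Applying (5) to $\mathbf 1$ gives $K^2D_*\mathbf 1=c\mathbf 1$ for a scalar $c$. Applying (4) to $\mathbf 1$ then gives $\sigma_i^2\kappa_i^2=c^2-d_0^2$. This proves the second claim.

The stabilizing solution of the filter Riccati equation is real analytic in the parameters, by the implicit function theorem. So is $Lv$, which does not depend on $R$. We have just shown that it is not identically zero, so its zero set is closed and null. ∎

Thus, in the proportional setting of [4], an arbitrarily small change in the load noise at one bus moves the network to the $\tau^{-1/3}$ law.

## V. Decentralized Control and iDroop

### A. Optimal Decentralized Control

Define the matrices

$$B=\frac{\bar d}{\beta_*^2}\mathbf 1\mathbf 1^T+\Big(I-\frac{\nu\mathbf 1^T}{\beta_*}\Big)^TR\Big(I-\frac{\nu\mathbf 1^T}{\beta_*}\Big)\succ0,\qquad\Gamma=K^{-1}(K^{-1}BK^{-1})^{1/2}K,$$

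and put

$$\gamma_{\rm dec}=n\,a^TK^2\Gamma a,\qquad q(s)=\Gamma(s+\Gamma)^{-1}a,\qquad\varphi(s)=1-\mathbf 1^Tq(s).$$

None of these depends on $L$ or $M$.

**Theorem 4 (Decentralized Tradeoff).** *If the network is unmatched, then $\inf_\tau\Delta_{\rm dec}(\tau)>0$. If it is matched and $\rho\ne\nu$, then, as $\tau\to\infty$,*

$$\Delta_{\rm sym}(\tau)\sim\Delta_{\rm dec}(\tau)\sim\frac{\gamma_{\rm dec}^2}{4\tau}.$$

*This law is attained, as $\varepsilon\to0$, by the stable local controllers*

$$c_i(s)=\nu_i+\beta_*\frac{q_i(s/\varepsilon)}{\varphi(s/\varepsilon)}. \tag{14}$$

*Their order is at most the number of distinct values of $R_i\nu_i$.*

*Proof.* Suppose $\|E\|\to0$ along a sequence of admissible diagonal controllers. For each $s>0$ we get $G(s)\to G_*(s)$, and hence $C(s)\to C_*(s)$. So $F$ is diagonal. Since $\mathbf 1^TF=0$, it vanishes, and the network is matched. Assume from now on that it is matched.

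**Lower bound.** Let $C$ be admissible and symmetric, and put $T=(C-N)G$. Then $T(0)=a\mathbf 1^T$. Because $G$ is symmetric as well,

$$E^T=KT.$$

This identity ties the variance caused by meter $i$ to the speed at which inverter $i$ moves away from the gain $\nu_i$ after a step.

Put $y=(a\mathbf 1^T-T)/s$. We have $G=G_*-G_*T$ and $Q=NG_*+(I-NG_*)T$. Let $W_*$ be $-D^{1/2}G_*$ stacked on $R^{1/2}(I-NG_*)$, so that $W_*(0)^TW_*(0)=B$. The stacked error in (2) is a fixed element of $\mathcal{RH}_2$ plus

$$\frac{W_*-W_*(0)}{s}\,T-W_*(0)y.$$

Therefore

$$\big|\sqrt J-\|B^{1/2}y\|\big|\lesssim1+\|E\|. \tag{15}$$

In the time domain, $y(0)=a\mathbf 1^T$ and $\|K\dot y\|=\|E\|$. Apply (9) to $Ky$ in an eigenbasis of $K^{-1}BK^{-1}$. This gives $\|E\|^2+\mu^2\|B^{1/2}y\|^2\ge\mu\gamma_{\rm dec}$ for all $\mu>0$, that is,

$$2\|E\|\,\|B^{1/2}y\|\ge\gamma_{\rm dec}.$$

Together with (15), this proves the lower bound.

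**Stability of the local controllers.** We show that $\operatorname{Re}\varphi(\mathbf i\xi)>0$ for real $\xi$. Since $\Gamma^2=K^{-2}B$, the vector $x=\operatorname{Re}q(\mathbf i\xi)$ solves $\xi^2K^2x+B(x-a)=0$. Put

$$h=\operatorname{Re}\varphi(\mathbf i\xi)/\beta_*,\qquad z=x+h\nu.$$

Then $\bar z=1-\bar dh$, and the equation becomes

$$\xi^2\vartheta(z_i/\nu_i-h)+R_iz_i=(\bar dh+\nu^TRz)/\beta_*\quad\text{for all }i. \tag{16}$$

So $(\xi^2\vartheta/\nu_i+R_i)z_i$ is independent of $i$, and all $z_i$ have the same sign. If $h\le0$, then $\bar z>0$, so they are all positive. Multiplying (16) by $\nu_i$ and summing gives

$$\xi^2\vartheta(\bar z-\bar\nu h)+(\bar d/\beta_*)(\nu^TRz-\bar\nu h)=0,$$

which is then impossible. Hence $h>0$.

Since $\varphi$ is stable and $\varphi(\infty)=1$, the minimum principle shows that it has no zero in the closed right half-plane. Thus (14) is stable. Also $\varphi(0)=\beta_*/\beta$, so $c_i(0)=\rho_i$.

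**Stability and performance of the closed loop.** Put $H=\operatorname{diag}(\beta_*q_i/\varphi)$. The matrix $I+HG_*(0)=I+q\mathbf 1^T/\varphi$ has the stable inverse $I-q\mathbf 1^T$. In the closed right half-plane,

$$|H(s)(G_*(\varepsilon s)-G_*(0))|\lesssim\frac{\min(1,\varepsilon|s|)}{1+|s|}\le\varepsilon. \tag{17}$$

By the small gain theorem, (14) is admissible for small $\varepsilon$.

Next, $T(\varepsilon s)=I-(I+H(s)G_*(\varepsilon s))^{-1}$ differs from $q(s)\mathbf 1^T$ by at most a constant times the middle term of (17). This difference tends to zero in $\mathcal H_2$, and so does its quotient by $s$. Since

$$n\|Kq\|^2=n\|B^{1/2}(s+\Gamma)^{-1}a\|^2=\gamma_{\rm dec}/2,$$

we obtain $\|E\|^2\sim\varepsilon\gamma_{\rm dec}/2$ and, by (15), $J\sim\gamma_{\rm dec}/(2\varepsilon)$.

**Order.** Consider the vectors $x$ for which $x_i/\nu_i$ depends only on the value of $R_i\nu_i$. This subspace contains $a$. It is invariant under $\Gamma^2=NB/\vartheta$, because $Bx\in Rx+\operatorname{span}\{\mathbf 1,R\nu\}$. Hence it is invariant under $\Gamma$, and its dimension bounds the order of $q$ and of each $c_i$. ∎

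### B. iDroop Optimality

**Theorem 5 (iDroop Optimality).** *Let $n\ge2$ and exclude case (d). Then $\Delta_{\rm iD}(\tau)/\Delta(\tau)\to1$ as $\tau\to\infty$ if and only if the network is matched and $\rho$ is proportional to $\nu$. Otherwise, $\liminf_{\tau\to\infty}\Delta_{\rm dec}/\Delta>1$.*

*Proof.* For unmatched networks and in case (c), Theorems 2 and 4 give $\Delta_{\rm dec}/\Delta\to\infty$. It remains to compare $\gamma_{\rm dec}$ with $\gamma$ for matched networks in case (b).

With $z(t)=e^{-\Gamma t}a$, we have $\gamma_{\rm dec}=2n\|K\dot z\|\,\|B^{1/2}z\|$. The Cauchy–Schwarz inequality gives

$$|K\dot z|^2\ge\frac{(\mathbf 1^T\dot z)^2}{\beta_*^2|w|^2},\qquad z^TBz\ge\frac{\bar d\beta}{\bar\rho\beta_*^2}(\mathbf 1^Tz)^2,\qquad2\|\mathbf 1^T\dot z\|\,\|\mathbf 1^Tz\|\ge\bar a^2.$$

Since $\bar a=\beta_*(1/\beta_*-1/\beta)$, these imply $\gamma_{\rm dec}\ge\gamma$. Equality in the first bound requires $\dot z(t)$ to be proportional to $\nu$ for all $t$. The same then holds for $a=-\int_0^\infty\dot z$, and hence for $\rho$.

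Conversely, if $\rho$ is proportional to $\nu$, then $a$ is an eigenvector of $\Gamma$ and all three bounds are equalities. The controller (14) is then of first order, with $c_i(0)=\rho_i$ and $c_i(\infty)=\nu_i$. It is iDroop. ∎

## VI. Numerical Illustrations

The values in this section come from the formulas above. Suppose first that $d_i,\rho_i,\sigma_i,\kappa_i$ are the same at all buses, and drop the subscripts. If $\rho\ne\nu$, then

$$\Delta(\tau)\sim\Delta_{\rm iD}(\tau)\sim\frac{\kappa^2d(\rho-\nu)^4}{4\rho(d+\nu)^2(d+\rho)^3}\cdot\frac1\tau.$$

The constant does not depend on the size of the network, its lines or its inertias. The New England example of [2] has $d=1/6$, $\rho=1/15$, $\sigma=0.1$ and $\kappa=5$, which gives approximately $0.80/\tau$.

Next, take two buses joined by a unit line, with $m_i=d_i=\kappa_i=1$. This network already shows all four cases.

| $(\sigma_1^2,\sigma_2^2)$ | $\rho$ | Case | $\Delta(\tau)$, large $\tau$ | $\Delta_{\rm dec}(\tau)$, large $\tau$ |
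|---|---|---|---|---|
| unequal | any | (a) | order $\tau^{-1/3}$ | bounded away from $0$ |
| $(3,3)$ | $(2,2)$ | (b) | $1/(864\tau)$ | $1/(864\tau)$ |
| $(3,3)$ | $(3/2,1/2)$ | (c) | $2^{-16}\tau^{-3}$ | $\approx0.00127/\tau$ |
| $(3,3)$ | $(1,1)$ | (d) | $0$ | $0$ |

In the third row, communication improves the law from $\tau^{-1}$ to $\tau^{-3}$. By Theorem 4, a symmetric controller cannot even improve the constant of the $\tau^{-1}$ law.

## VII. Concluding Remarks

Steady state allocation and frequency variance can be decoupled, but the dispatch cost accumulated on the way obeys a sharp law. For a generic network near the variance floor, halving the excess variance multiplies the required regret by eight. On matched networks with $\rho\neq\nu$, the best decentralized controller only doubles it. There, iDroop is asymptotically as good as any linear controller exactly when the economic gains $\rho_i$ are proportional to the noise-optimal gains $\nu_i$.

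The network results are asymptotic and concern linear time-invariant control of the linearized model. The best decentralized performance on unmatched networks remains open.

## References

[1] C. Zhao, U. Topcu, N. Li and S. H. Low, "Design and stability of load-side primary frequency control in power systems," *IEEE Trans. Automatic Control*, 2014.

[2] E. Mallada, "iDroop: A dynamic droop controller to decouple power grid's steady-state and dynamic performance," *IEEE Conf. Decision and Control*, 2016, arXiv:1612.05804.

[3] Y. Jiang, R. Pates and E. Mallada, "Performance tradeoffs of dynamically controlled grid-connected inverters in low inertia power systems," *IEEE Conf. Decision and Control*, 2017, arXiv:1705.00547.

[4] Y. Jiang, R. Pates and E. Mallada, "Dynamic droop control in low-inertia power systems," *IEEE Trans. Automatic Control*, 2021, arXiv:1908.10983.

[5] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332.

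[6] H. Flamme, E. Tegling and H. Sandberg, "Performance limitations of distributed integral control in power networks under noisy measurements," arXiv:1709.08893.

[7] J. Abedor, K. Nagpal and K. Poolla, "Robust regulation with $\mathcal H_2$ performance," *Systems & Control Letters*, 1994.

[8] A. A. Stoorvogel, A. Saberi and P. Sannuti, "Performance with regulation constraints," *American Control Conf.*, 1998, pp. 2900–2904.

[9] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[10] T. Kailath, A. H. Sayed and B. Hassibi, *Linear Estimation*. Prentice Hall, 2000.

[11] A. Jameson and R. E. O'Malley, "Cheap control of the time-invariant regulator," *Applied Mathematics and Optimization*, 1975.

[12] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.
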